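# Pooling Unlabelled Experts in Batch Inverse Reinforcement Learning: The Minimax Rate and a Quadratic Low-Degree Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much gradient-based batch Inverse Reinforcement Learning (IRL) can gain by pooling $m$ experts who share $k$ unknown intentions. We assume that each expert's trajectories give unbiased sub-Gaussian estimates of her $d\times q$ feature Jacobian, which has rank $q-1$ and nonzero singular values bounded below. The Jacobians are otherwise unrelated, even within a cluster. Let $\delta$ be the effective noise level of one expert, and let $m_\star=kq\delta^2$.

We first show that the minimax squared angular error is of order $\min\{1,\,m_\star/m+\delta^2\log k\}$. We then give a semidefinite program that reaches a small constant error from $O(m_\star^2\log q)$ experts, provided $k\delta^2$ is small. Finally, we prove that low-degree estimators cannot avoid this square. If $q\delta^2$ exceeds a polylogarithm of $q$, so that one expert's data are insufficient, polynomials of polylogarithmic degree have asymptotically trivial error with fewer than $m_\star^2/\mathrm{polylog}(q)$ experts. The results hold for $m\le e^{d/64}$. The lower bounds also assume that $q$ is large, $d\ge4q$ and $2\le k\le\min\{m,q\}$.

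## 1 Introduction

Inverse Reinforcement Learning (IRL, Ng and Russell, 2000) explains demonstrations by a reward function. In the *batch model-free* setting, the learner has only recorded trajectories. Gradient-based methods suit this setting, because the weights of a linear reward lie in the null space of a Jacobian that can be estimated from those trajectories (Pirotta and Restelli, 2016).

Often there are many experts, few intentions, and few trajectories per expert. Ramponi et al. (2020) address this case with Multiple-Intention Σ-GIRL, which uses expectation-maximization (EM) to group experts by reward and pool their data. Their finite-sample guarantee concerns a single expert. It leaves open how much pooling can save, and how much of that saving an efficient algorithm can collect.

These questions differ from ordinary clustering, because experts with the same intention may behave differently. Their Jacobians share a null vector and need share nothing else. A cluster therefore has no centre, and each new expert brings a new matrix of unknowns.

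The contribution of this paper is threefold. We assume unbiased sub-Gaussian Jacobian estimates, and that each exact Jacobian determines its expert's reward with a spectral gap (Section 2). The lower bounds hold in the parameter range (2) below.

- We determine the minimax error up to constants. No separation between intentions, balance between clusters or bound on condition numbers is needed. Apart from a noise floor, the error is governed by a critical number of experts $m_\star$ (Section 4).
- We give a convex program that needs no initialization. It succeeds with about $m_\star^2$ experts once the noise level satisfies $k\delta^2\ll1$ (Section 5).
- We prove that, when individual experts are too noisy to be solved alone, low-degree polynomials need about $m_\star^2$ experts. This matches the convex program in every parameter, including $k$, up to logarithms (Section 5.1).

The last result is unconditional for polynomials. For general polynomial-time algorithms it is evidence of hardness, not a proof. We also realize the hard instances with globally optimal experts in a common environment (Section 6), and then discuss related works (Section 7). All proofs are in Appendix A.

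## 2 Preliminaries

**Notation.** For matrices, $\|\cdot\|$ is the operator norm, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius product and norm, and $\mathrm{sym}(B)=(B+B^T)/2$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A random matrix $Z$ is *$\nu$-sub-Gaussian* if $\mathbb Ee^{\langle B,Z\rangle}\le e^{\nu^2\|B\|_F^2/2}$ for all $B$.

**Gradient-based IRL.** A policy with parameter $\theta\in\mathbb R^d$ has feature expectations $\psi(\theta)\in\mathbb R^q$. Its return under weights $\omega$ in the simplex is $\omega^T\psi(\theta)$. If expert $i$ plays an interior maximizer $\theta_i$ for her weights $\omega_i$, then her Jacobian $M_i=\nabla_\theta\psi(\theta_i)\in\mathbb R^{d\times q}$ satisfies $M_i\omega_i=0$.

**Instances.** An instance consists of $m$ experts with $n\ge3$ trajectories each, where $q\ge2$ and the following hold.

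1. The weights $\omega_1,\dots,\omega_m$ take at most $k$ distinct values.
2. $M_i\omega_i=0$, and the $(q-1)$-th singular value of $M_i$ is at least $s>0$.
3. Trajectory $l$ of expert $i$ yields a matrix $X_{il}$. These matrices are independent, and $X_{il}-M_i$ is $\sigma$-sub-Gaussian.

The learner knows $k$, $s$ and $\sigma$. Condition 2 is the condition on the true Jacobian in Theorem 4.2 of Ramponi et al. (2020). Condition 3 covers the Gaussian model behind their clustering algorithm, with unknown covariances $\Sigma_i\preceq\sigma^2I$ that may differ between experts. Unbiased estimates ordinarily require the experts' policies to be known.

**Error.** Rewards matter only up to scale, so we measure

$$\ell=\frac1m\sum_{i=1}^m\sin^2\angle(\widehat\omega_i,\omega_i).$$

Write $u_i=\omega_i/\|\omega_i\|_2$ and $U_i=u_iu_i^T$. For a unit vector $x$ we have $\|xx^T-U_i\|_F^2=2\sin^2\angle(x,u_i)$, so $\sqrt\ell$ is a metric. Our estimators produce unit vectors $x$. Replacing $x$ by $|x|/\|x\|_1$ gives a point of the simplex and cannot increase the error, since $u_i\ge0$.

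A small error also yields a clustering. Suppose the sine of the angle between any two distinct intentions is at least $\Delta$. All but a fraction $16\ell/\Delta^2$ of the experts have sine error below $\Delta/4$. Two such experts share an intention exactly when the sine between their estimates is below $\Delta/2$.

**Noise level and parameter range.** Define

$$\varepsilon^2=\frac{\sigma^2}{ns^2},\qquad \delta^2=\varepsilon^2+d\varepsilon^4,\qquad m_\star=kq\delta^2. \tag{1}$$

The upper bounds assume $m\le e^d$. The lower bounds assume, for an absolute constant $q_0$,

$$q\ge q_0,\qquad d\ge4q,\qquad 2\le k\le\min\{m,q\},\qquad m\le e^{d/64}. \tag{2}$$

## 3 From Jacobians to Quadratic Scores

In this section, we summarize each expert by a $q\times q$ matrix. Dividing the data by $s$, we take $s=1$ here and in the proofs.

The natural summary is an estimate of $M_i^TM_i$, but its noise grows with $\|M_i\|$, which is unrestricted. We therefore first shrink the large singular values by a weighting that preserves the null space.

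Let $G_i^0,G_i^1,G_i^2$ be the averages of three disjoint batches of $\lfloor n/3\rfloor$ matrices $X_{il}$. For a large absolute constant $C_0$, set

$$\lambda=1+C_0^2d\varepsilon^2,\qquad W_i=\lambda\big(\lambda I+G_i^0(G_i^0)^T\big)^{-1},\qquad \widehat A_i=6\,\mathrm{sym}\big((G_i^1)^TW_iG_i^2\big). \tag{3}$$

**Lemma 3.1.** *Let $m\le e^d$. There are independent, symmetric, $C\delta$-sub-Gaussian matrices $N_1,\dots,N_m$ such that, with probability at least $0.99$, every $A_i:=\widehat A_i-N_i$ satisfies $A_iu_i=0$ and $A_i\succeq I-U_i$.*

Both of our estimators minimize $\sum_i\langle\widehat A_i,P_i\rangle$ over a set of tuples $(P_i)$ of positive semidefinite matrices of trace one. The set always contains $(U_i)$. On the event of Lemma 3.1, comparing a minimizer with $(U_i)$ gives

$$\sum_i\big(1-\langle U_i,P_i\rangle\big)\le\sum_i\langle A_i,P_i\rangle\le\sum_i\langle N_i,U_i-P_i\rangle. \tag{4}$$

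The outer terms do not involve the matrices $A_i$, so we never have to estimate them.

## 4 The Minimax Rate

The *exhaustive estimator* minimizes $\sum_ix_{z(i)}^T\widehat A_ix_{z(i)}$ over all labellings $z:[m]\to[k]$ and unit vectors $x_1,\dots,x_k$. It is a hard-assignment analogue of the Multiple-Intention Σ-GIRL objective.

**Theorem 4.1.** *Let $m\le e^d$. On every instance, with probability at least $0.9$, the exhaustive estimator satisfies*

$$\ell\le C\Big(\frac{m_\star}{m}+\delta^2\log k\Big).$$

*If $z$ is fixed to a correct labelling, the bound holds without the term $\delta^2\log k$.*

With a given labelling, the estimator only needs one eigenvector per cluster. Putting each expert in her own cluster gives $\ell\le Cq\delta^2$, the guarantee without pooling.

**Theorem 4.2.** *Assume (2). There is a prior on instances, with i.i.d. $\mathcal N(0,\sigma^2)$ noise entries and all $\|M_i\|\le10s$, under which every estimator satisfies*

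$$\ell\ge c\min\Big\{1,\ \frac{m_\star}{m}+\delta^2\log k\Big\}$$

*with probability at least $2/3$.*

Thus, when $\delta^2\log k$ is small, order $m_\star$ experts are necessary and sufficient for a small constant error.

## 5 Pooling in Polynomial Time

The exhaustive estimator searches $k^m$ labellings. To relax it, consider $Y_\star=\sum_u(u\otimes u)(u\otimes u)^T$, where the sum runs over the distinct values of $u_i$. This matrix has trace at most $k$, and it dominates $\mathrm{vec}(U_i)\mathrm{vec}(U_i)^T$ for every $i$. Its entries are also symmetric in all four indices. Algorithm 1 keeps only these properties.

> **Algorithm 1** Semidefinite pooling
>
> **input:** matrices $X_{il}$ and parameters $k,s,\sigma$
>
> 1. Compute $\widehat A_1,\dots,\widehat A_m$ by (3).
> 2. Minimize $\sum_i\langle\widehat A_i,P_i\rangle$ over $P_i\in\mathbb R^{q\times q}$ and $Y\in\mathbb R^{q^2\times q^2}$, subject to
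> $$P_i\succeq0,\qquad \mathrm{tr}\,P_i=1,\qquad \mathrm{vec}(P_i)\mathrm{vec}(P_i)^T\preceq Y,\qquad \mathrm{tr}\,Y\le k,$$
> with $Y_{(a,b),(a',b')}$ invariant under all permutations of $a,b,a',b'$.
>
> **return** a leading unit eigenvector of each $P_i$

By Schur complements, step 2 is a semidefinite program of size polynomial in $m$ and $q$.

**Theorem 5.1.** *Let $m\le e^d$. On every instance, with probability at least $0.9$, Algorithm 1 satisfies*

$$\ell^2\le C\Big(k\delta^2+m_\star\sqrt{\frac{\log q}{m}}\Big).$$

*Using a feasible point within $\zeta m$ of the optimum adds at most $2\zeta$ to the bound on $\ell$.*

### 5.1 A Low-Degree Lower Bound

Theorem 5.1 asks for about $m_\star^2$ experts, where Theorem 4.1 asks for $m_\star$. We now show that low-degree polynomials face the same requirement. Polylogarithmic degree is a standard proxy for efficient estimation (Schramm and Wein, 2022).

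**Theorem 5.2.** *Assume (2). There is a prior on instances, with i.i.d. $\mathcal N(0,\sigma^2)$ noise entries and all $\|M_i\|\le10s$, with the following property. Let $D\ge1$ satisfy*

$$m_\star\ge CD^{11}\max\{k,\sqrt m\}. \tag{5}$$

*Then, for every expert $i$ and every $q\times q$ matrix $f$ of polynomials of degree at most $D$ in the data of all experts,*

$$\mathbb E\|f-U_i\|_F^2\ge1-\frac{CD^{11}}q.$$

The estimator $f=0$ has error exactly $1$. So for $D^{11}=o(q)$, no such polynomial recovers a constant fraction of the signal.

The prior removes two shortcuts. First, averaging the experts' Gram matrices could reveal the span of the intentions. We arrange the intentions in pairs whose contributions to this average cancel. Second, nonnegative weights are correlated with the all-ones vector, which could provide a warm start. We use weights with about $\sqrt q$ nonzero entries. This is sparse enough to weaken that correlation, and dense enough to hide the individual coordinates.

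### 5.2 Trajectories per Expert

Let $n_1=(\sigma^2/s^2)\sqrt{dq}$. Order $n_1$ trajectories per expert suffice without pooling.

**Corollary 5.1.** *Assume (2) and $m\le q^2$, and fix a sufficiently small constant target for $\ell$. Up to constants depending on the target, the requirements on $n\ge3$ are as follows.*

| Estimator | Trajectories per expert | Status |
|---|---|---|
| Polynomial time, labels given | $n_1(k/m)^{1/2}$ | sufficient |
| Unrestricted, no labels | $n_1\big(k/m+(\log k)/q\big)^{1/2}$ | necessary and sufficient |
| Polynomial time, no labels | $n_1\min\{1,(k^2\log q/m)^{1/4}\}$ | sufficient |
| Degree $D$, no labels | $D^{-11/2}n_1\min\{1,(k^2/m)^{1/4}\}$ | Theorem 5.2 applies below this |

For example, take $m=k^2$ with $k\log k\le q$. Each intention is then shared by $k$ experts on average, and exhaustive pooling reduces the data needed from each by a factor of order $\sqrt k$. Estimators of polylogarithmic degree gain at most a polylogarithmic factor.

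## 6 The Hard Instances as Decision Processes

The lower bounds are stated for Jacobian estimates. One might hope to evade them by using raw trajectories, a shared environment, or global optimality of the experts. The next result shows that these do not help in general.

**Proposition 6.1.** *Fix either of the two priors and any $\beta>0$. There are a differentiable policy class and known parameters $\theta_1,\dots,\theta_m$ such that each instance in the prior's support is realized by one Markov decision process, shared by all experts, in which:*

1. *$\theta_i$ globally maximizes $\omega_i^T\psi(\theta)$ over the class, and $\nabla_\theta\psi(\theta_i)=M_i$;*
2. *a fixed function of a trajectory of expert $i$ has exactly the law of $X_{il}$;*
3. *all trajectories can be simulated from the $X_{il}$ in linear time, without knowing the instance, up to total variation distance $\beta$.*

Hence Theorem 4.2 holds, with probability $2/3-\beta$, for learners that see the trajectories and know the policies. Any efficient learner of this kind also gives an efficient algorithm for the problem in Theorem 5.2. The construction uses Gaussian features and a parameter set that is a union of open cubes.

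## 7 Related Works

Multiple-intention IRL was formulated by Babes et al. (2011), and the model studied here comes from Ramponi et al. (2020). Their Theorem 4.2 bounds the expected error for one expert by $4\sqrt{dq}\,\varepsilon$. It uses Euclidean distance on the simplex and only second moments, so our upper bounds do not subsume it. Recent theory treats fast rates for one expert (Schlaginhaufen and Kamgarpour, 2026) and identifiability of reward–temperature mixtures (Zhu et al., 2026).

For one matrix with i.i.d. noise, the scale $q\delta^2$ is the singular-subspace rate of Cai and Zhang (2018). We borrow their use of a Gaussian left factor in lower bounds. Shrinking large singular values is related to spectral deconfounding (Ćevid et al., 2020).

Quadratic gaps are known in other models. Lei et al. (2023) establish one for multi-layer block models with two communities and two layer types, through a low-degree testing bound. The closest works are those of Lyu and Xia (2022, 2023) on low-rank Gaussian mixtures, where all observations in a cluster have the same low-rank mean. Our clusters have no common mean, so the averaging step of their Lloyd-type algorithm has no centre to estimate. Our bounds allow an arbitrary matrix for each observation and match when the number of clusters grows.

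The reshaping argument behind Theorem 5.1 comes from degree-four sum-of-squares certificates (Barak et al., 2012; Hopkins et al., 2015). Theorem 5.2 starts from the cumulant inequality of Schramm and Wein (2022). Even et al. (2024, 2025) proved the analogous $k^2$ dependence for isotropic Gaussian mixtures and developed the conditioning on latent variables that we use. Here the signal lies in a covariance, and the hidden vectors must be nonnegative exact null vectors.

## 8 Discussion and Conclusions

We determined the statistical value of pooling experts by intention, assuming sub-Gaussian estimates and individually identifiable rewards. In the range of Corollary 5.1, we also located the low-degree barrier up to logarithms and reached it with a convex program.

Three questions remain. For $m>q^2$, Algorithm 1 is guaranteed to succeed with order $(\sigma^2/s^2)\sqrt{dk}$ trajectories per expert, up to logarithms, while $(\sigma^2/s^2)\sqrt{d\log k}$ suffice statistically. We do not settle this window for large $k$. Next, the minimax bound applies to EM, but Theorem 5.2 does not formally cover it. Finally, our upper bounds do not treat the bias of behavioral cloning, or experts who identify their reward only jointly.

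## A Proofs

Throughout, $s=1$. A $\nu$-sub-Gaussian $a\times b$ matrix $Z$ is centred and satisfies $\mathrm{Cov}(\mathrm{vec}\,Z)\preceq\nu^2I$. The usual net argument (Vershynin, 2018, Section 4.4) gives

$$\mathbb P\big(\|Z\|^2>C\nu^2(a+b+t)\big)\le e^{-t},\qquad t\ge0. \tag{6}$$

### A.1 Proof of Lemma 3.1

Drop the index $i$ and write $G^a=M+Z^a$. Since $\lfloor n/3\rfloor\ge n/5$, the $Z^a$ are independent and $\sqrt5\varepsilon$-sub-Gaussian.

Put $R=C_0\varepsilon\sqrt d$, so that $\lambda=1+R^2$. Let $\chi_a$ be the indicator of $\|Z^a\|\le R$. We have $q\le d+1$ and $\log m\le d$. By (6), for $C_0$ large enough, $\chi_0=\chi_1=1$ holds for all experts with probability at least $0.99$.

Suppose $\chi_0=1$. Then $G^0(G^0)^T\preceq2MM^T+2R^2I$, and the same holds with $M$ and $G^0$ exchanged. Therefore

$$\tfrac13(\lambda I+MM^T)\preceq\lambda I+G^0(G^0)^T\preceq3(\lambda I+MM^T).$$

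Inverting, and writing $g(x)=\lambda x/(\lambda+x)$, we obtain

$$\tfrac13g(M^TM)\preceq M^TWM\preceq3g(M^TM).$$

For $x\ge1$ we have $\frac12\le g(x)\le\lambda$. Hence $6M^TWM\succeq I-U$, and this matrix annihilates $u$. Since $W^2\preceq W\preceq I$, we also have $\|WM\|^2\le3\lambda$. If moreover $\chi_1=1$, then $\|WG^1\|\le\sqrt{3\lambda}+R\le3\sqrt\lambda$.

Define

$$N=6\chi_0\,\mathrm{sym}\big((Z^1)^TWM+\chi_1(G^1)^TWZ^2\big).$$

When $\chi_0=\chi_1=1$, we have $\widehat A-N=6M^TWM$, as required. For symmetric $B$,

$$\langle B,N\rangle=6\chi_0\langle Z^1,WMB\rangle+6\chi_0\chi_1\langle Z^2,WG^1B\rangle.$$

Integrating first over $Z^2$ and then over $Z^1$ gives

$$\mathbb Ee^{\langle B,N\rangle}\le\exp\big(90\varepsilon^2(9\lambda+3\lambda)\|B\|_F^2\big).$$

A general $B$ may be replaced by $\mathrm{sym}(B)$. Finally, $\varepsilon^2\lambda\le C\delta^2$, and $N_i$ depends only on expert $i$'s data. ∎

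### A.2 Proof of Theorem 4.1

Give tuples of matrices the product Frobenius norm, and write $U=(U_i)$ and $N=(N_i)$. For a labelling $z$, let $\mathcal K_z$ be the compact set of tuples $(x_{z(i)}x_{z(i)}^T)_i$ with unit vectors $x_j$. Fix a point $Q^z\in\mathcal K_z$ nearest to $U$. It is deterministic, and every $P\in\mathcal K_z$ satisfies

$$\|Q^z-U\|_F\le\|P-U\|_F,\qquad\|P-Q^z\|_F\le2\|P-U\|_F.$$

For each nonempty $I_j=z^{-1}(j)$, put $S_j=|I_j|^{-1/2}\sum_{i\in I_j}N_i$. The difference $P_i-Q_i^z$ is constant on $I_j$ and has rank at most two. Cauchy–Schwarz therefore gives

$$|\langle N,P-Q^z\rangle|\le\Big(2\sum_j\|S_j\|^2\Big)^{1/2}\|P-Q^z\|_F.$$

The $S_j$ are independent and $C\delta$-sub-Gaussian. By (6), $\|S_j\|^2$ is stochastically dominated by $C\delta^2(2q+e_j)$, with $e_j$ standard exponential. Hence $\sum_j\|S_j\|^2\le C\delta^2(kq+t)$ with probability at least $1-e^{-t}$. Also, $|\langle N,Q^z-U\rangle|\le C\delta\sqrt t\,\|Q^z-U\|_F$ with probability at least $1-2e^{-t}$.

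Take $t=m\log k+6$ and a union bound over $z$. For the minimizer $P$, inequality (4) gives

$$\tfrac12\|P-U\|_F^2\le C\delta\sqrt{kq+t}\;\|P-U\|_F.$$

The claim follows from $\ell\le\|P-U\|_F^2/(2m)$. For a fixed correct labelling, take $t=6$. ∎

### A.3 Proof of Theorem 5.1

Let $H=\sum_i\big(N_i\otimes N_i-\mathbb E[N_i\otimes N_i]\big)$. For symmetric $p\times p$ matrices $B_i$ and independent uniform signs $\xi_i$, the matrix Khintchine inequality (Tropp, 2015, Chapter 4) states

$$\mathbb E\Big\|\sum_i\xi_iB_i\Big\|\le\sqrt{2\log(2p)}\,\Big\|\sum_iB_i^2\Big\|^{1/2}.$$

By (6), $\mathbb E\|N_i\|^4\le C\delta^4q^2$. Symmetrization thus gives

$$\mathbb E\|H\|\le C\sqrt{\log q}\,\Big(\sum_i\mathbb E\|N_i\|^4\Big)^{1/2}\le C\delta^2q\sqrt{m\log q}.$$

By Markov's inequality, $\|H\|$ obeys the same bound, with a larger constant, with probability at least $0.95$.

For any feasible $Y$, symmetry in the four indices implies $\mathrm{vec}(B)^TY\mathrm{vec}(B)=\langle Y,B\otimes B\rangle$ for symmetric $B$. In particular, every feasible $Y$ satisfies the deterministic inequality

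$$\langle Y,\mathbb E[N_i\otimes N_i]\rangle=\langle Y,\mathrm{Cov}(\mathrm{vec}\,N_i)\rangle\le Ck\delta^2.$$

Consequently, all feasible $(P,Y)$ simultaneously satisfy

$$\frac1m\sum_i\langle N_i,P_i\rangle^2\le\frac1m\sum_i\langle Y,N_i\otimes N_i\rangle\le Ck\delta^2+\frac{k\|H\|}{m}\le\rho^2,$$

where $\rho^2=C\big(k\delta^2+m_\star\sqrt{(\log q)/m}\big)$.

Apply this to the minimizer and to $(U,Y_\star)$. By (4) and Cauchy–Schwarz,

$$\frac1m\sum_i(1-\langle U_i,P_i\rangle)\le2\rho.$$

An optimization error $\zeta m$ adds $\zeta$ to the right side.

Let $x_i$ be a leading eigenvector of $P_i$. The largest eigenvalue of $P_i$ is at most $1$, and the others are at most $\frac12$. So $\langle U_i,P_i\rangle\le1-\frac12\sin^2\angle(x_i,u_i)$, which gives $\ell\le4\rho+2\zeta$. ∎

### A.4 Random Jacobians

Both priors use the following construction. First draw the weights, together with symmetric matrices $E_i$ such that $I+E_i$ has kernel $\mathrm{span}(u_i)$ and all other eigenvalues in $[1,2]$. Independently, draw $d\times q$ matrices $\Gamma_i$ with i.i.d. standard normal entries, and set

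$$M_i=\frac4{\sqrt d}\,\Gamma_i(I+E_i)^{1/2}. \tag{7}$$

Let $\mathcal G$ be the event that every singular value of every $\Gamma_i$ lies in $[\sqrt d/4,\,7\sqrt d/4]$. The singular values of one $\Gamma_i$ are all within $\sqrt q+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Taking $t=\sqrt d/4$ and using (2),

$$p_0:=\mathbb P(\mathcal G^c)\le2me^{-d/32}\le2e^{-d/64}.$$

On $\mathcal G$, each $M_i$ has kernel $\mathrm{span}(u_i)$ and nonzero singular values in $[1,10]$. The priors in the theorems are these laws conditioned on $\mathcal G$. We analyse the unconditioned laws and condition at the end.

The sample mean $\bar X_i$ is $M_i$ plus i.i.d. $\mathcal N(0,\varepsilon^2)$ noise. The residuals $X_{il}-\bar X_i$ are independent of the sample means and of the instance.

### A.5 Proof of Theorem 4.2

Take $E_i=-U_i$, and put $h=kq/m+\log k$.

**Divergence.** Given the weights, the rows of $\bar X_i$ are i.i.d. $\mathcal N(0,a(I-bU_i))$, where $a=\varepsilon^2+16/d$ and $b=16/(da)$. For two directions at angle $\varphi$, the Kullback–Leibler divergence between the laws of $\bar X_i$ is

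$$\frac{d\,b^2\sin^2\varphi}{2(1-b)}=\frac{128\sin^2\varphi}{d\varepsilon^4+16\varepsilon^2}\le\frac{128\sin^2\varphi}{\delta^2}. \tag{8}$$

**A packing of intentions.** By the Gilbert–Varshamov bound, every alphabet of size $Q\ge2$ admits a code of any length $L$ with distance at least $L/4$ and at least $Q^{L/6}$ words.

Let $p=\lfloor q/2\rfloor$, and take such a code in $\{\pm1\}^p$. For $\alpha\in(0,1]$, map a codeword $w$ to the simplex point $\big(\mathbb 1+\alpha(w,-w,0)\big)/q$, omitting the last zero if $q$ is even. These points have equal Euclidean norms. Two codewords at Hamming distance $j\in[p/4,p]$ give $1-\cos\varphi=4\alpha^2j/(q+2p\alpha^2)$. Hence

$$\alpha^2/6\le\sin^2\varphi\le4\alpha^2.$$

Call the resulting set $\Omega$. For large $q_0$, we have $|\Omega|\ge2^{p/6}\ge k$.

**Two packings of populations.** For the first, fix $k$ groups of at least $m/(2k)$ experts each. Assign intentions to the groups using a code of length $k$ over $\Omega$. This gives at least $e^{ckq}$ configurations.

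For the second, fix $k$ elements of $\Omega$. Assign them to the experts using a code of length $m$. This gives at least $k^{m/6}$ configurations.

Let $\mathcal F$ be the larger family, so $\log|\mathcal F|\ge cmh$. Any two of its members differ on at least $m/8$ experts. Their squared distance in the metric $\sqrt\ell$ is therefore at least $\alpha^2/48$. By (8), the divergence between their data laws is at most $512m\alpha^2/\delta^2$.

**Conclusion.** Draw the configuration uniformly from $\mathcal F$, with $\alpha^2=\min\{1,c'\delta^2h\}$ for a small absolute constant $c'$. Since $mh\ge q_0$, Fano's inequality shows that every estimator has $\ell\ge\alpha^2/192$ with probability at least $3/4$. Conditional on $\mathcal G$, this probability is at least $3/4-p_0\ge2/3$. ∎

### A.6 Proof of Theorem 5.2

**The prior.** Let $r=\lfloor\sqrt{q/2}\rfloor$ and $K=\lfloor k/2\rfloor$, so that $r^2\ge q/8$ and $K\ge k/3$. Fix $2r$ disjoint blocks of $r$ coordinates.

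A random vector $v^+$ has value $r^{-1/2}$ at one independent uniform coordinate in each of the first $r$ blocks, and is zero elsewhere. Define $v^-$ in the same way on the last $r$ blocks. Draw $2K$ independent vectors $\mathcal V=(v_j^+,v_j^-)_{j\le K}$, and write $V_j^\pm=v_j^\pm(v_j^\pm)^T$.

Each expert independently draws a uniform index $y_i\in[K]$ and a uniform sign $\xi_i$. Set

$$u_i=v_{y_i}^{\xi_i},\qquad\omega_i=u_i/\sqrt r,\qquad E_i=\xi_i\big(V_{y_i}^--V_{y_i}^+\big).$$

The two vectors of a pair are orthogonal. Thus $I+E_i$ has eigenvalue $0$ on $u_i$, eigenvalue $2$ on its partner, and eigenvalue $1$ elsewhere. Define $M_i$ by (7). By symmetry, it suffices to consider expert $1$.

**Cumulants.** The joint cumulant $\kappa$ of random tensors is the tensor of the joint cumulants of their entries. It is multilinear, and it vanishes if its arguments split into two nonempty independent groups. We also use the moment formula and the law of total cumulance (Brillinger, 1969):

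$$\kappa(F_a:a\in S)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\bigotimes_{B\in\pi}\mathbb E\bigotimes_{a\in B}F_a, \tag{9}$$

$$\kappa(F_a:a\in S)=\sum_\pi\kappa\Big(\kappa(F_a:a\in B\mid\Lambda):B\in\pi\Big). \tag{10}$$

Here $\pi$ ranges over the partitions of $S$, $\Lambda$ is any conditioning variable, and tensor factors are restored to their original order. If $|S|=T$, there are at most $T^T$ ordered partitions of $S$. So $T^T$ bounds both the number of partitions and the sum of the absolute coefficients in (9).

**Lemma A.1.** *Let $i_1,\dots,i_t\in[m]$ with $t\ge0$. Put $T=t+1$ and $w=|\{1,i_1,\dots,i_t\}|$. Then*

$$\|\kappa(U_1,E_{i_1},\dots,E_{i_t})\|_F\le(4T^5/r)^TK^{1-w}.$$

*The cumulant vanishes unless $w-1\le t/2$.*

*Proof.* Suppose an expert other than $1$ occurs exactly once. Flipping her sign preserves the joint law and negates the cumulant, so the cumulant is zero. This proves the last claim.

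*Expansion.* Write $F_0=U_1$ and $F_a=E_{i_a}$, and apply (10) with $\Lambda=\mathcal V$. The experts are independent given $\mathcal V$. Hence a partition $\pi$ contributes only if each of its blocks involves a single expert, which forces $|\pi|\ge w$.

Expand each inner cumulant by (9). This introduces a partition $\tau$ that refines $\pi$. For $B'\in\tau$,

$$\mathbb E\Big[\bigotimes_{a\in B'}F_a\,\Big|\,\mathcal V\Big]=\frac1K\sum_{j=1}^KH_{B'}(j),$$

where $H_{B'}(j)$ is a linear combination of tensor products of $V_j^+$ and $V_j^-$. Its coefficients are deterministic, and their absolute values sum to at most $2^{|B'|}$.

The cumulant is therefore a linear combination, with total absolute coefficient at most $T^{2T}$, of the terms

$$K^{-|\tau|}\sum_{J:\tau\to[K]}\kappa\Big(\bigotimes_{B'\in\tau,\,B'\subseteq B}H_{B'}(J(B')):B\in\pi\Big). \tag{11}$$

*Few maps $J$ contribute.* Given $J$, form a bipartite multigraph between the blocks of $\pi$ and the values taken by $J$. Each $B'\in\tau$ gives one edge, from the block containing it to $J(B')$.

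Different pairs $(v_j^+,v_j^-)$ are independent, so the summand in (11) vanishes unless this graph is connected. A connected graph with $|\tau|$ edges has at most $|\tau|+1$ vertices. Thus $J$ takes at most $|\tau|+1-|\pi|$ values.

Specify such a map by its level sets and then by its values. This shows that the contributing maps form a fraction at most $T^TK^{1-|\pi|}\le T^TK^{1-w}$ of all maps.

*Each summand is small.* Expand a summand by (9), and then expand each $H_{B'}$. The total absolute coefficient is at most $T^T2^T$. By independence, each resulting term is, up to the order of its factors, a tensor product of moments $\mathbb E\,v^{\otimes2l}$. Here each $v$ is distributed as $v^+$ or $v^-$, and the exponents $l$ sum to $T$.

For an independent copy $v'$ of $v$, the variable $r\langle v,v'\rangle$ is binomial with parameters $r$ and $1/r$. Its factorial moments are at most $1$. Its $j$-th moment is therefore at most the number of partitions of $[j]$, which is at most $j^j$. Hence

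$$\|\mathbb E\,v^{\otimes2l}\|_F^2=\mathbb E\langle v,v'\rangle^{2l}\le(2l/r)^{2l}.$$

Each term thus has norm at most $(2T/r)^T$. Multiplying the four bounds gives

$$T^{2T}\cdot T^TK^{1-w}\cdot T^T2^T\cdot(2T/r)^T=(4T^5/r)^TK^{1-w}.\qquad∎$$

Define $\mathcal S_t=\sum_{i_1,\dots,i_t}\|\kappa(U_1,E_{i_1},\dots,E_{i_t})\|_F^2$. The tuple $(1,i_1,\dots,i_t)$ has at most $T^T$ possible equality patterns. A pattern with $w$ classes is realized by at most $m^{w-1}$ tuples. Lemma A.1 gives

$$\mathcal S_t\le\Big(\frac{128\,T^{11}}q\Big)^{t+1}\max\Big\{1,\frac{\sqrt m}K\Big\}^t. \tag{12}$$

**From cumulants to estimation.** We use Theorem 2.2 of Schramm and Wein (2022), with the cumulant interpretation of their Section 2.5. Suppose one observes $\Xi+Z$, where $\Xi$ has all moments and $Z$ is an independent standard Gaussian vector. Let $x$ be a bounded function of $\Xi$. Then every polynomial $f$ of degree at most $D$ satisfies

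$$\mathbb E(f-x)^2\ge\mathbb Ex^2-\sum_{p=0}^D\frac1{p!}\sum_{e_1,\dots,e_p}\kappa(x,\Xi_{e_1},\dots,\Xi_{e_p})^2.$$

Averaging our estimator over the residuals $X_{il}-\bar X_i$ increases neither its degree nor its error. We may thus assume it depends only on the sample means. Take $\Xi=(M_i/\varepsilon)_i$, and note that $M_1$ determines $U_1$ almost surely. Summing over the entries of $U_1$ gives $\mathbb E\|f-U_1\|_F^2\ge1-\mathcal S$, where

$$\mathcal S=\sum_{p=0}^D\frac{\varepsilon^{-2p}}{p!}\sum_{e_1,\dots,e_p}\|\kappa(U_1,M_{e_1},\dots,M_{e_p})\|_F^2.$$

Each index $e=(i,a,b)$ specifies an expert, a row and a column.

Given $\Lambda=(\mathcal V,y,\xi)$, the matrix $U_1$ is constant and the $M_e$ are jointly centred Gaussian, with

$$\mathrm{Cov}(M_{i,a,b},M_{i',a',b'}\mid\Lambda)=\mathbb 1\{i=i',a=a'\}\,\frac{16}d\,(I+E_i)_{bb'}.$$

So in (10), a partition contributes only if it leaves $U_1$ alone and pairs the other arguments. This forces $p=2t$. For $t\ge1$ the identity matrix drops out, because cumulants of order at least two are unchanged by constant shifts.

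One pairing contributes an array of squared norm $d^t(16/d)^{2t}\mathcal S_t$, where $d^t$ counts the choices of rows. There are $(2t-1)!!$ pairings, and $((2t-1)!!)^2\le(2t)!$. The triangle inequality and (12), with $T\le D$, give

$$\mathcal S\le\sum_{t\le D/2}\Big(\frac{256}{d\varepsilon^4}\Big)^t\mathcal S_t\le\frac{128D^{11}}q\sum_{t\ge0}\Big(\frac{CD^{11}\max\{k,\sqrt m\}}{kq\,d\varepsilon^4}\Big)^t.$$

Condition (5) implies $q\delta^2\ge2$. This forces $d\varepsilon^2\ge1$, since otherwise $q\delta^2<2q\varepsilon^2<2$. Hence $kq\,d\varepsilon^4\ge m_\star/2$. If the constant in (5) is large enough, the series has ratio at most $\frac12$, and $\mathcal S\le256D^{11}/q$.

**Conditioning on $\mathcal G$.** Given $\Lambda$, each entry $g$ of $f-U_1$ is a polynomial of degree at most $D$ in independent Gaussians. Gaussian hypercontractivity gives $\mathbb E[g^4\mid\Lambda]^{1/2}\le3^D\,\mathbb E[g^2\mid\Lambda]$. Since $\mathcal G$ is independent of $\Lambda$, Cauchy–Schwarz yields $\mathbb E[g^2\mathbb 1_{\mathcal G^c}]\le3^D\sqrt{p_0}\,\mathbb Eg^2$.

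We may assume $D^{11}\le q$, as the claim is otherwise trivial. Then $3^D\sqrt{p_0}\le1/q$ for large $q_0$. Therefore

$$\mathbb E\big[\|f-U_1\|_F^2\mid\mathcal G\big]\ge\Big(1-\frac1q\Big)(1-\mathcal S)\ge1-\frac{257D^{11}}q.\qquad∎$$

### A.7 Proof of Corollary 5.1

For $0<h\le2q$, put $n_h=n_1\sqrt{h/q}$. Since $h\le d$, definition (1) gives

$$(n_h/n)^2\le h\delta^2\le(n_h/n)^2+n_h/n.$$

The first row follows from Theorem 4.1 with $h=kq/m$. The second follows from Theorems 4.1 and 4.2 with $h=kq/m+\log k$.

For the third, $m\le q^2$ implies $k\le kq\sqrt{(\log q)/m}$. Take $h=\min\{q,\,kq\sqrt{(\log q)/m}\}$. Treat the experts separately if $h=q$, and use Algorithm 1 otherwise.

For the last row, condition (5) reads $h\delta^2\ge CD^{11}$ with $h=q\min\{1,k/\sqrt m\}$. ∎

### A.8 Proof of Proposition 6.1

Under either prior, the weights belong to a finite set of simplex points with equal Euclidean norms, and $\|M_i\|\le10$. For a small $\eta\in(0,1)$, define

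$$\theta_i=2i\,e_1,\qquad\Theta=\bigcup_i\big(\theta_i+(-\eta,\eta)^d\big),\qquad o_i=\sqrt\eta\,\big(\omega_i-\|\omega_i\|_2^2\mathbb 1\big).$$

**The environment.** From a common initial state, the first action selects one of $m$ lanes. On entering lane $i$, the agent observes $g_0\sim\mathcal N(o_i,\sigma^2I_q)$. At step $h=1,\dots,d$, she chooses $a_h\in\{\pm1\}$ and then observes $g_h\sim\mathcal N(a_hM_i^Te_h,\sigma^2I_q)$. The process then enters an absorbing state.

The state records the lane, the step and the latest observation. With discount $\gamma\in(0,1)$, the state containing $g_h$ has feature vector $\gamma^{-(h+1)}g_h$. All other states have zero features.

**The policies.** The policy with parameter $\theta_i+\vartheta$ selects lane $i$. It then plays $a_h=1$ with probability $(1+\vartheta_h)/2$, independently over $h$. Thus

$$\psi(\theta_i+\vartheta)=o_i+M_i^T\vartheta,$$

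and the Jacobian at $\theta_i$ is $M_i$.

**Optimality.** For an intention $\omega$ in the prior's finite set, equality of the norms gives

$$\omega^T\psi(\theta_i+\vartheta)=-\frac{\sqrt\eta}2\|\omega-\omega_i\|_2^2+\vartheta^TM_i\omega.$$

This is zero when $\omega=\omega_i$. Otherwise it is negative once $\eta$ is small enough, uniformly over the prior, because the last term is at most $10\eta\sqrt d$. So every expert is globally optimal for her own reward.

**The data.** Under $\theta_i$, the signs $a_h$ are uniform. The matrix $X$ with rows $a_hg_h^T$ equals $M_i$ plus i.i.d. $\mathcal N(0,\sigma^2)$ noise, and it is independent of the signs and of $g_0$.

Conversely, given $X$, draw uniform signs, set $g_h=a_hX^Te_h$, and draw $g_0\sim\mathcal N(0,\sigma^2I_q)$. Only the mean of $g_0$ differs from a real trajectory. By Pinsker's inequality, the total variation distance over all $mn$ trajectories is at most $\sqrt{mn}\,\max_i\|o_i\|_2/(2\sigma)$. This is at most $\beta$ for small enough $\eta$. ∎
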